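\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\bn}{\mathbf n}\newcommand{\bk}{\mathbf k}\newcommand{\bl}{\mathbf l}
\newcommand{\bi}{\mathbf i}\newcommand{\bj}{\mathbf j}\newcommand{\bY}{\mathbf Y}
\newcommand{\I}{\mathbb I}\newcommand{\N}{\mathbb N}\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\title{\bf\Large On weak and almost sure limits for the maxima of\\
incompletely observed nonstationary random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} We study the maxima of a nonstationary random field on $\N^d$ and of its
observed part, when the indicators of observation are independent of the field but may depend
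on each other arbitrarily. Under Leadbetter-type conditions and a uniform bound on the
exceedance probabilities, we find the necessary and sufficient condition on the levels for the
usual weak limit formula to hold for all indicator fields with a limiting proportion. Under a
further summability condition on the mixing coefficients, which is optimal for $d=1$, we prove
an almost sure limit theorem. Its limit may be random, and the sides of the rectangle may grow
at unrelated rates. For Gaussian, $\chi$ and Gaussian order statistics fields, we prove the
almost sure theorem when the underlying correlations at distance $t$ are bounded away from
$\pm1$ and are uniformly $o(1/(\log t\,\log\log\log t))$. This rate is necessary in a class of
stationary Gaussian fields containing all sequences with convex correlations $r_n$ for which
$r_n\log n$ decreases to zero. In particular, Berman's condition does not imply the almost
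sure theorem, even for complete samples.

{\bf Key Words:} extreme value theory; nonstationary random fields; missing observations;
almost sure limit theorem; Berman's condition

{\bf AMS Classification:} Primary 60G70; secondary 60G60, 60F15, 60G15
\end{quote}

\section{Introduction}

Let $\{X_n,n\ge1\}$ be a stationary sequence and $M_n=\max_{k\le n}X_k$. If
$nP(X_1>u_n)\to\tau$ and the conditions $D(u_n)$ and $D'(u_n)$ hold, then
$P(M_n\le u_n)\to e^{-\tau}$; see Leadbetter et al.\ (1983). For a standard Gaussian sequence
with correlations $r_n$, the condition $r_n\log n\to0$ of Berman (1964) is sufficient. The
almost sure version
\begin{equation}\label{classic}
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\,\I\{M_k\le u_k\}=e^{-\tau}\quad a.s.
\end{equation}
is due to Fahrner and Stadtm\"uller (1998) and Cheng et al.\ (1998) for independent variables.
Cs\'aki and Gonchigdanzan (2002) proved it for Gaussian sequences such that
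\begin{equation}\label{CG}
r_n\log n\,(\log\log n)^{1+\epsilon}=O(1)\quad\text{for some }\epsilon>0.
\end{equation}
Nonstationary sequences and fields were treated by Chen and Lin (2006), Tan and Wang (2014)
and Pereira and Tan (2017).

Now let only a proportion $\lambda$ of the sample be observed, independently of its values.
Denote the observed maximum by $\widetilde M_n$, and take $v_n\le u_n$ with
$nP(X_1>v_n)\to\kappa$. For constant $\lambda$, Mladenovi\'c and Piterbarg (2006) showed under
similar dependence conditions that
$P(\widetilde M_n\le v_n,M_n\le u_n)\to e^{-\lambda\kappa-(1-\lambda)\tau}$. Tong and Peng
(2011) gave an almost sure version, and Panga and Pereira (2018) considered random fields. For
random $\lambda$, Krajka (2011) obtained the limit $Ee^{-\lambda\kappa-(1-\lambda)\tau}$.
Further weak limits for Gaussian sequences are in Hashorva et al.\ (2013) and Fang et al.\
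(2023).

The closest work is Zheng and Tan (2023). They state Krajka's formula for nonstationary fields
on $\N^2$, together with an almost sure version. The latter requires independent indicators,
which forces $\lambda$ to be constant. It also requires $n_1=O(n_2)$ and a mixing rate
$(\log\log n_1\log\log n_2)^{-1-\epsilon}$. Their Gaussian applications assume an analogue of
\eqref{CG}.

This paper improves these results in three ways. First, the weak limit formula turns out to
need an extra hypothesis in the nonstationary case, and Theorem 2.1 gives the exact one.
Second, Theorem 2.2 gives the almost sure theorem for mutually dependent indicators and without
restriction on the shape of the rectangles. The mixing rate is replaced by a series condition
that is optimal for $d=1$. Third, for Gaussian fields and two types of their functions,
Theorem 3.1 lowers the factor $(\log\log n)^{1+\epsilon}$ to $\log\log\log n$, with $o(1)$ in
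place of $O(1)$. Theorem 3.2 shows that for Gaussian fields this cannot be improved. To our
knowledge, these last two theorems are new already for \eqref{classic}.

Fix $d\ge1$. For $\bn\in\N^d$ write $|\bn|=n_1\cdots n_d$ and $R_\bn=\{\bi\in\N^d:\bi\le\bn\}$,
with the coordinatewise order. By $\bn\to\infty$ we mean $\min_sn_s\to\infty$. Let
$X=\{X_\bi\}$ be a real random field and $v_{\bn,\bi}\le u_{\bn,\bi}$ real levels. We always
assume that, for a constant $C_0$,
\begin{equation}\label{bound}
P(X_\bi>v_{\bn,\bi})\le C_0/|\bn|\qquad\text{for all }\bn\text{ and all }\bi\in R_\bn .
\end{equation}
A \emph{pattern} is a nonrandom array $a\in\{0,1\}^{\N^d}$, where $a_\bi=1$ means that $X_\bi$
is observed. Put $w_{\bn,\bi}(a)=v_{\bn,\bi}$ if $a_\bi=1$ and $w_{\bn,\bi}(a)=u_{\bn,\bi}$
otherwise, and let
\[
A_\bn(a,I)=\bigcap_{\bi\in I}\{X_\bi\le w_{\bn,\bi}(a)\},\qquad A_\bn(a)=A_\bn(a,R_\bn),\qquad
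\mu_\bn(a)=\sum_{\bi\in R_\bn}P(X_\bi>w_{\bn,\bi}(a)).
\]
Thus $A_\bn(a)$ says that the observed variables stay below the levels $v$ and all variables
stay below the levels $u$. The next two conditions are those of Zheng and Tan (2023), written
for general $d$ and grid partitions.

\head{Definition 1.1.} Let $R_\bn$ be partitioned into blocks $K$ by cutting its $s$-th side
into $k_{\bn,s}$ intervals, $1\le s\le d$, and let $m_{\bn,s}\in\N$. Let $\alpha_\bn$ be the
supremum of $|\Cov(\I_{A_\bn(a,I)},\I_{A_\bn(a,J)})|$ over all patterns $a$ and all rectangles
$I,J\subset R_\bn$ whose projections on some axis $s$ are at distance at least $m_{\bn,s}$.
Condition $\mathbf D$ holds if these choices can be made so that, as $\bn\to\infty$,
\[
\max_s\frac{k_{\bn,s}m_{\bn,s}}{n_s}\to0,\qquad
\max_K\sum_{\bi\in K}P(X_\bi>v_{\bn,\bi})\to0,\qquad k_{\bn,1}\cdots k_{\bn,d}\,\alpha_\bn\to0.
\]

\head{Definition 1.2.} Condition $\mathbf D'$ holds if, for the same blocks,
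\[
\sum_K\ \sum_{\bi\ne\bj\in K}P(X_\bi>v_{\bn,\bi},\,X_\bj>v_{\bn,\bj})\to0
\quad\text{as }\bn\to\infty.
\]

\section{Main results}

An \emph{indicator field} is a random pattern $\eps=\{\eps_\bi\}$ that is independent of $X$.
Nothing is assumed about the dependence among the $\eps_\bi$. Put
$S_\bn=\sum_{\bi\in R_\bn}\eps_\bi$. To identify the limits we shall use the conditions
\begin{equation}\label{sums}
\sum_{\bi\in R_\bn}P(X_\bi>u_{\bn,\bi})\to\tau,\qquad
\sum_{\bi\in R_\bn}P(X_\bi>v_{\bn,\bi})\to\kappa,
\end{equation}
and, for a random variable $\lambda$,
\begin{equation}\label{dens}
S_\bn/|\bn|\to\lambda .
\end{equation}

\head{Definition 2.1.} Put $\pi_{\bn,\bi}=P(v_{\bn,\bi}<X_\bi\le u_{\bn,\bi})$. For
$m\le\min_sn_s$, divide $R_\bn$ into the $m^d$ cells
$K=\N^d\cap\prod_s((j_s-1)n_s/m,\,j_sn_s/m]$, $1\le j_s\le m$. Let $\bar\pi_{\bn,K}$ be the
average of $\pi_{\bn,\bi}$ over $K$. Condition $\mathbf H$ holds if
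\[
\inf_{m\ge1}\ \limsup_{\bn\to\infty}\omega_\bn(m)=0,\qquad\text{where }\
\omega_\bn(m)=\sum_K\sum_{\bi\in K}|\pi_{\bn,\bi}-\bar\pi_{\bn,K}|.
\]

Condition $\mathbf H$ excludes oscillation of $\pi_{\bn,\bi}$ on scales much smaller than the
rectangle. It holds if $\pi_{\bn,\bi}$ does not depend on $\bi$. More generally, it holds if
$|\bn|\pi_{\bn,\bi}$ converges uniformly to a continuous function of
$(i_1/n_1,\dots,i_d/n_d)\in[0,1]^d$.

\head{Theorem 2.1.} {\sl Assume \eqref{bound}, $\mathbf D$ and $\mathbf D'$.

(i) For every indicator field, $P(A_\bn(\eps))-Ee^{-\mu_\bn(\eps)}\to0$ as $\bn\to\infty$.

(ii) Assume also \eqref{sums}. Then
\begin{equation}\label{weak}
\lim_{\bn\to\infty}P(A_\bn(\eps))=Ee^{-\lambda\kappa-(1-\lambda)\tau}
\end{equation}
holds for every indicator field satisfying \eqref{dens} in probability if and only if
$\mathbf H$ holds. If $\mathbf H$ fails, then \eqref{weak} fails for some field of independent
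indicators with $\lambda=1/2$.}

\head{Remark 2.1.} Zheng and Tan (2023) assume, instead of $\mathbf H$, that the marginal
probabilities at different sites are of the same order. Example 2.1 shows that this is not
enough for their Theorems 2.1 and 2.2, as stated in the arXiv version. Their proof replaces the
$\pi_{\bn,\bi}$ by a common value in a sum whose terms have both signs.

\medskip
For the almost sure theorem, define the logarithmic mean of an array $\{\xi_\bk\}$ by
\[
L_\bn(\xi_\bk)=\frac1{W_\bn}\sum_{\bk\in R_\bn}\frac{\xi_\bk}{|\bk|},\qquad
W_\bn=\sum_{\bk\in R_\bn}\frac1{|\bk|}\sim\log n_1\cdots\log n_d .
\]

\head{Definition 2.2.} Let $m_1,\dots,m_d$ be nonnegative functions on $\N$ with
$m_s(t)=O(t/(\log\log t)^{d+1})$ as $t\to\infty$. Put
$M_{\bk,\bl}=\{\bi\in R_\bl:i_s\le k_s+m_s(l_s)\text{ for all }s\}$ and
\[
\alpha^*_\bl=\sup_{\bk:\,|\bk|<|\bl|}\ \sup_a
\big|\Cov(\I_{A_\bk(a)},\I_{A_\bl(a,R_\bl\setminus M_{\bk,\bl})})\big|.
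\]
Condition $\mathbf D^*$ holds if, for some such functions and some $\bn_0\in\N^d$,
\begin{equation}\label{series}
\sum_{\bl\ge\bn_0}\frac{\alpha^*_\bl}{|\bl|\,W_\bl}<\infty .
\end{equation}

\head{Theorem 2.2.} {\sl Assume \eqref{bound}, $\mathbf D$, $\mathbf D'$ and $\mathbf D^*$, and
let $\eps$ be any indicator field.

(i) We have
\begin{equation}\label{as1}
\lim_{\bn\to\infty}L_\bn\big(\I_{A_\bk(\eps)}-e^{-\mu_\bk(\eps)}\big)=0\quad a.s.
\end{equation}

(ii) If also \eqref{sums} and $\mathbf H$ hold, and \eqref{dens} holds almost surely, then
\begin{equation}\label{as2}
\lim_{\bn\to\infty}\frac1{\log n_1\cdots\log n_d}\sum_{\bk\in R_\bn}
\frac{\I_{A_\bk(\eps)}}{|\bk|}=e^{-\lambda\kappa-(1-\lambda)\tau}\quad a.s.
\end{equation}
If \eqref{dens} holds only in probability, the convergence in \eqref{as2} holds in
probability.}

\head{Remark 2.2.} 1) The limit in \eqref{as2} is a random variable, and \eqref{weak} is its
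expectation. For independent indicators, Hoeffding's inequality gives
$(S_\bn-ES_\bn)/|\bn|\to0$ a.s. So \eqref{dens} in probability then implies that $\lambda$ is
constant and that \eqref{dens} holds almost surely.

2) The coefficient $\alpha^*$ is that of Zheng and Tan (2023). Their rate
$(\log\log l_1\log\log l_2)^{-1-\epsilon}$ implies \eqref{series}, and the separation
$m_s(t)=\log t$ used in their proof is admissible. No relation between $n_1,\dots,n_d$ is
needed here.

\medskip
The following examples show that $\mathbf H$ cannot be dropped from Theorem 2.2(ii), and that
\eqref{series} cannot be relaxed for $d=1$. The second is verified in Section 4.

\head{Example 2.1.} {\sl Let the $X_\bi$ be independent and uniform on $(0,1)$. Let
$\eps_\bi=1$ exactly when $i_1+\dots+i_d$ is even, and put $u_{\bn,\bi}=1-1/|\bn|$ and
$v_{\bn,\bi}=1-(2+2\eps_\bi)/|\bn|$. Then $\mathbf D$, $\mathbf D'$ and $\mathbf D^*$ hold,
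$\tau=1$, $\kappa=3$ and $\lambda=1/2$. But $\mu_\bn(\eps)\to5/2$, so the left sides of
\eqref{weak} and \eqref{as2} equal $e^{-5/2}$, while the right sides equal $e^{-2}$.}

\head{Example 2.2.} {\sl Let $d=1$, and let $\psi:\N\to(0,1]$ be nonincreasing, with
$\psi(n)\to0$ and $\sum_{n\ge2}\psi(n)/(n\log n)=\infty$. There is a sequence satisfying
\eqref{bound}, \eqref{sums}, $\mathbf D$, $\mathbf D'$ and $\mathbf H$, with
$\alpha_n^*\le\psi(n)$ for all large $n$, for which \eqref{as2} fails with probability one even
when all variables are observed.}

\section{Applications}

For Gaussian fields one can go well beyond what \eqref{series} gives, by replacing the variance
estimate behind Theorem 2.2 with an exponential one. Let $Y=\{Y_\bi\}$ be a Gaussian field with
mean zero, variance one and correlations $r_{\bi,\bj}$. Assume that
\begin{equation}\label{env}
|r_{\bi,\bj}|\le\rho\big(\max_s|i_s-j_s|\big)\quad(\bi\ne\bj),\qquad
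\rho:\N\to[0,1)\text{ nonincreasing}.
\end{equation}
Let $\bY_\bi\in\mathbb R^q$ consist of the values at $\bi$ of $q$ independent copies of $Y$.
Put $X_\bi=g(\bY_\bi)$, where $g$ is either the Euclidean norm or a fixed order statistic of
the coordinates. This covers $\chi$ fields, Gaussian order statistics fields and, for $q=1$,
the field $Y$ itself. A deterministic trend can be absorbed into the levels.

\head{Theorem 3.1.} {\sl Let $X$ be as above, and assume \eqref{bound} and \eqref{env}. If
\begin{equation}\label{triple}
\rho(t)\,\log t\,\log\log\log t\to0\quad\text{as }t\to\infty,
\end{equation}
then assertions (i) and (ii) of Theorem 2.2 hold for every indicator field. If only
$\rho(t)\log t\to0$, they hold with the convergence in \eqref{as1} and \eqref{as2} understood
in probability.}

\head{Remark 3.1.} Read as a bound over all lags, the covariance assumption in the almost sure
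parts of Theorems 3.1--3.3 of Zheng and Tan (2023) gives
$\rho(t)\log t\,(\log\log t)^{1+\epsilon}=O(1)$. Theorem 3.1 also covers, for instance,
$\rho(t)\sim1/(\log t\,\log\log t)$. It does not address oscillating correlations that violate
Berman's condition, such as those in Example 3.1 of Pereira and Tan (2017).

\medskip
For the converse, let $\nu$ be a probability measure on $[1,\infty)$, and let $Y$ be stationary
with
\begin{equation}\label{polya}
r_{\bi,\bj}=\int\prod_{s=1}^d\Big(1-\frac{|i_s-j_s|}x\Big)_+\nu(dx),\qquad
\rho(t)=\int\Big(1-\frac tx\Big)_+\nu(dx).
\end{equation}
Then \eqref{env} holds, and $\rho$ is the correlation along an axis. Every convex sequence
$\rho(0)=1,\rho(1),\dots$ tending to zero has this form: take
$\nu(\{x\})=x[\rho(x-1)-2\rho(x)+\rho(x+1)]$ for $x\in\N$. We write $\bar\Phi=1-\Phi$ for the
standard normal tail.

\head{Theorem 3.2.} {\sl Let $X=Y$ satisfy \eqref{polya}, with $\rho(t)\log t$ eventually
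nonincreasing and tending to zero. Let the levels $v_\bn\le u_\bn$ not depend on $\bi$, with
$|\bn|\bar\Phi(u_\bn)\to\tau>0$ and $|\bn|\bar\Phi(v_\bn)\to\kappa<\infty$ as $|\bn|\to\infty$.
Let $\eps$ be an indicator field satisfying \eqref{dens} almost surely. Then the limit relation
in \eqref{as2} has probability one if \eqref{triple} holds, and probability zero otherwise.}

\head{Corollary 3.1.} {\sl Let $\{X_n\}$ be a stationary standard Gaussian sequence with
correlations $r_n$, and let $n\bar\Phi(u_n)\to\tau\in(0,\infty)$. If
$r_n\log n\,\log\log\log n\to0$, then \eqref{classic} holds. If $(r_n)_{n\ge0}$ is convex and
$r_n\log n$ eventually decreases to zero, this condition is also necessary for
\eqref{classic}.}

\medskip
For example, a convex correlation sequence equal to $1/(\log n\,\log\log\log n)$ for large $n$
satisfies Berman's condition, but \eqref{classic} fails for it.

\section{Auxiliary results and proofs}

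We prove four lemmas and then the results in the order stated. The letter $C$ denotes constants
that may change from line to line and do not depend on $\bn,\bk,\bl,\bi,\bj$. The first lemma
is the standard blocking argument (Leadbetter et al., 1983), made uniform in the pattern.

\head{Lemma 4.1.} {\sl Under \eqref{bound}, $\mathbf D$ and $\mathbf D'$, we have
$\sup_a|P(A_\bn(a))-e^{-\mu_\bn(a)}|\to0$.}

\head{Proof.} Write $A(I)=A_\bn(a,I)$. Cut a rectangle $Q$ into $Q'$ and $Q''$ by a hyperplane
normal to axis $s$. Let $G$ consist of the $m_{\bn,s}$ layers of $Q''$ nearest to the cut, or
all of $Q''$ if it is thinner. Removing $G$, using $\alpha_\bn$ and restoring $G$ gives
\[
|P(A(Q))-P(A(Q'))P(A(Q''))|\le\alpha_\bn+2C_0\#G/|\bn|.
\]
The blocks arise from fewer than $k_{\bn,1}\cdots k_{\bn,d}$ such cuts, made first normal to
axis 1, then to axis 2, and so on. The sets $G$ belonging to axis $s$ have total size at most
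$k_{\bn,s}m_{\bn,s}|\bn|/n_s$. Hence $P(A_\bn(a))-\prod_KP(A(K))\to0$ uniformly in $a$. With
$\mu_K=\sum_{\bi\in K}P(X_\bi>w_{\bn,\bi}(a))$, Bonferroni's inequalities give
\[
|P(A(K))-e^{-\mu_K}|\le\mu_K^2+\sum_{\bi\ne\bj\in K}P(X_\bi>v_{\bn,\bi},X_\bj>v_{\bn,\bj}).
\]
Since $\sum_K\mu_K^2\le C_0\max_K\mu_K$, the sum of these errors over $K$ tends to zero
uniformly in $a$. \hfill$\square$

\head{Lemma 4.2.} {\sl Assume \eqref{bound}, \eqref{sums} and $\mathbf H$. If \eqref{dens}
holds in probability or almost surely, then $\mu_\bn(\eps)\to\lambda\kappa+(1-\lambda)\tau$ in
the same sense.}

\head{Proof.} By \eqref{sums},
\begin{equation}\label{mu}
\mu_\bn(\eps)=\lambda\kappa+(1-\lambda)\tau
+\sum_{\bi\in R_\bn}\pi_{\bn,\bi}(\eps_\bi-\lambda)+o(1).
\end{equation}
For the cells of Definition 2.1, the last sum is at most
$\omega_\bn(m)+C_0|\bn|^{-1}\sum_K|\sum_{\bi\in K}(\eps_\bi-\lambda)|$ in absolute value. Each
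inner sum is a signed sum of at most $2^d$ terms $S_\bl-\lambda|\bl|$, where
$l_s=\lfloor j_sn_s/m\rfloor$ and $1\le j_s\le m$. For fixed $m$ these terms are $o(|\bn|)$ in
the given sense. Now use $\mathbf H$. \hfill$\square$

\medskip
For $p\in\N$, let $\mathcal G_p$ be the grid of all $\bn$ whose coordinates belong to
$\{\lceil\exp(e^{j/p})\rceil:j\in\N\}$.

\head{Lemma 4.3.} {\sl (a) If $|\bn|\ge3$ and $J$ is an interval of length $\Delta$, then
$L_\bn(\I\{\log|\bk|\in J\})\le d(\Delta+1)/\log|\bn|$.

(b) Let $\{\xi_\bk\}$ be bounded. Then $L_\bn(\xi_\bk)\to0$ if $\xi_\bk\to0$, and also if
$L_\bn(\xi_\bk)\to0$ along every $\mathcal G_p$.

(c) For each $p$, we have $\sum_{\bn\in\mathcal G_p}(\log\log|\bn|)^{-d-1}<\infty$ and
$\sum_{\bn\in\mathcal G_p,\,\bn\ge\bl}W_\bn^{-1}\le C_p/W_\bl$.}

\head{Proof.} (a) Let $n_s$ be the largest coordinate of $\bn$, and fix all coordinates of
$\bk$ except $k_s$. The sum of $1/k_s$ over the admissible values is at most $\Delta+1$. The
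full sum is at least $\log n_s\ge d^{-1}\log|\bn|$.

(b) The first claim holds because $L_\bn(\I\{\min_sk_s\le j\})\to0$ for each $j$. For the
second, let $\bn'$ be the largest point of $\mathcal G_p$ with $\bn'\le\bn$. Then
$|L_\bn(\xi_\bk)-L_{\bn'}(\xi_\bk)|\le2\sup|\xi_\bk|\,(1-W_{\bn'}/W_\bn)$ and
$\liminf W_{\bn'}/W_\bn\ge e^{-d/p}$. Let $p\to\infty$.

(c) At the grid point with indices $j_1,\dots,j_d$ we have $\log\log|\bn|\ge\max_sj_s/p$, and
$W_\bn$ is comparable to $\prod_se^{j_s/p}$. Both claims follow. \hfill$\square$

\medskip
We now prepare the Gaussian estimate, in the setting of Theorem 3.1. Let
$\bar F(x)=P(X_\bi>x)$ and $\Lambda=-\log\bar F\circ g$. Then $T_\bi=\Lambda(\bY_\bi)$ is
standard exponential. The function $\Lambda$ is locally Lipschitz, and
\begin{equation}\label{grad}
|\nabla\Lambda|\le C\sqrt{1+\Lambda}\quad\text{a.e.}
\end{equation}
To see this, let $\varphi=\Phi'$. The $\chi$ density is proportional to $x^{q-1}\varphi(x)$ on
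$(0,\infty)$, so its hazard rate is at most $\varphi/\bar\Phi$. The $j$-th largest coordinate
has density $j\binom qj\bar\Phi^{j-1}\Phi^{q-j}\varphi$ and tail at least
$\binom qj\bar\Phi^j\Phi^{q-j}$, so its hazard rate is at most $j\varphi/\bar\Phi$. In both
cases the hazard rate is at most $C(1+x_+)$, the Gaussian decay of $\bar F$ gives
$x_+^2\le C(1-\log\bar F(x))$, and $g$ is 1-Lipschitz. This proves \eqref{grad}.

Fix a pattern $a$ and numbers $\beta\ge2$ and $z>0$. For $\bi\in R_\bk$ put
\[
t_{\bk,\bi}=\min\{-\log\bar F(w_{\bk,\bi}(a)),\,2\log|\bk|\},\quad
h_{\bk,\bi}=e^{\beta(T_\bi-t_{\bk,\bi})},\quad H_\bk=\sum_{\bi\in R_\bk}h_{\bk,\bi},\quad
f_\bk=e^{-zH_\bk}.
\]
With $C_1=C_0+1$ we have $e^{-t_{\bk,\bi}}\le C_1/|\bk|$, and therefore
\begin{equation}\label{one}
E\min(1,h_{\bk,\bi})\le e^{-t_{\bk,\bi}}\int_{\mathbb R}\min(1,e^{\beta x})e^{-x}dx
\le2C_1/|\bk|.
\end{equation}
Let $\bY^0$ be a field of independent standard Gaussian vectors in $\mathbb R^q$, independent
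of $\bY$. A superscript $0$ means that a quantity is computed from $\bY^0$. For
$\gamma\in(0,1)$ define
\[
Z_\bn=L_\bn\big((f_\bk-Ef^0_\bk)\,\I\{|\bk|\ge|\bn|^\gamma\}\big).
\]

The next lemma is the main step. It uses the interpolation formula behind the normal comparison
lemma (see Piterbarg, 1996), and its division into near and distant pairs goes back to Berman
(1964). Interpolation with a smoothed maximum appears in Chatterjee (2005), and
hypercontractivity is used for exponential bounds on Gaussian maxima in Tanguy (2015). Here we
interpolate the Laplace transform of the whole logarithmic mean. We need Nelson's (1973)
inequality in the following form. If $\xi,\xi'$ are jointly Gaussian standard vectors in
$\mathbb R^q$, with cross-covariance matrix $r'I_q$ and $|r'|\le r\le1$, then for nonnegative
$\phi_1,\phi_2$,
\begin{equation}\label{nelson}
E\,\phi_1(\xi)\phi_2(\xi')\le\|\phi_1(\xi)\|_{1+r}\,\|\phi_2(\xi')\|_{1+r}.
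\end{equation}

\head{Lemma 4.4.} {\sl Assume \eqref{bound} and \eqref{env}, and fix $\beta,z,\gamma$. There
are $c,C>0$ such that, for all $\bn$ with $N=|\bn|\ge3$ and all real $\theta$ with
$|\theta|\ge1$,}
\[
Ee^{\theta Z_\bn}\le e^{C\theta^2\delta_\bn}
\Big(1+\frac{C\theta^2e^{|\theta|}}{\sqrt{\log N}}\Big),\qquad
\delta_\bn=\rho(\lceil N^c\rceil)\log N .
\]

\head{Proof.} Write $Z=Z_\bn=\sum_\bk c_\bk(f_\bk-Ef_\bk^0)$, where the sum is over
$\bk\in R_\bn$ with $|\bk|\ge N^\gamma$. Then $c_\bk\ge0$, $\sum c_\bk\le1$ and $|Z|\le1$.
Regard $Z$ as a function of $(y_\bi)_{\bi\in R_\bn}$, and let $\nabla_\bi$ be the gradient in
$y_\bi\in\mathbb R^q$.

\emph{Step 1: derivatives.} Put $b_{\bk,\bi}=h_{\bk,\bi}/(1+H_\bk)$ for $\bi\in R_\bk$, and
$b_{\bk,\bi}=0$ otherwise. Then $\sum_\bi b_{\bk,\bi}\le1$ and
$b_{\bk,\bi}\le\min(1,h_{\bk,\bi})$. For $\bi\in R_\bk$ we have
$T_\bi=t_{\bk,\bi}+\beta^{-1}\log h_{\bk,\bi}\le2\log N+H_\bk$. So \eqref{grad} gives
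$|\nabla_\bi h_{\bk,\bi}|\le Ch_{\bk,\bi}\sqrt{(1+H_\bk)\log N}$. For $\bi\ne\bj$ in $R_\bk$,
\[
\nabla_\bi f_\bk=-zf_\bk\nabla_\bi h_{\bk,\bi},\qquad
\nabla_\bi\cdot\nabla_\bj f_\bk=z^2f_\bk\,\nabla_\bi h_{\bk,\bi}\cdot\nabla_\bj h_{\bk,\bj}.
\]
Since $(1+H)^3e^{-zH}$ is bounded for $H\ge0$, it follows that
\[
|\nabla_\bi f_\bk|\le C\sqrt{\log N}\,b_{\bk,\bi},\qquad
|\nabla_\bi\cdot\nabla_\bj f_\bk|\le C(\log N)\,b_{\bk,\bi}b_{\bk,\bj}.
\]
Consequently, for $\bi\ne\bj$,
\begin{equation}\label{mixed}
|\nabla_\bi\cdot\nabla_\bj e^{\theta Z}|\le C\theta^2(\log N)\,e^{\theta Z}B_{\bi,\bj},\qquad
B_{\bi,\bj}=\sum_{\bk,\bl}c_\bk c_\bl b_{\bk,\bi}b_{\bl,\bj}
+\sum_\bk c_\bk b_{\bk,\bi}b_{\bk,\bj}.
\end{equation}
The key fact is that $\sum_{\bi,\bj}B_{\bi,\bj}\le2$ at every point.

\emph{Step 2: interpolation.} Let $\bY^\zeta=\sqrt\zeta\,\bY+\sqrt{1-\zeta}\,\bY^0$. Write
$E_\zeta$ for the expectation of a function of $\bY^\zeta$, and put
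$\Psi(\zeta)=E_\zeta e^{\theta Z}$. This function is continuous on $[0,1]$. For $0<\zeta<1$,
the vector $(\bY^\zeta_\bi)_{\bi\in R_\bn}$ has a nondegenerate Gaussian density $p_\zeta$, and
$\partial_\zeta p_\zeta=\frac12\sum_{\bi\ne\bj}r_{\bi,\bj}\nabla_\bi\cdot\nabla_\bj p_\zeta$.
Two integrations by parts give
\begin{equation}\label{interp}
\Psi'(\zeta)=\frac12\sum_{\bi\ne\bj}r_{\bi,\bj}\,
E_\zeta\big[\nabla_\bi\cdot\nabla_\bj e^{\theta Z}\big].
\end{equation}
They are justified because $e^{\theta Z}$ is locally Lipschitz in $y_\bi$, its derivatives in
$y_\bi$ are locally Lipschitz in $y_\bj$ for $\bj\ne\bi$, and all these derivatives are
bounded.

Put $r=\rho(1)<1$, $\sigma=(1-r)/(1+r)$, $c=\gamma\sigma/(2d)$ and $D=\lceil N^c\rceil$. Call a
pair $\bi\ne\bj$ \emph{near} if $\max_s|i_s-j_s|<D$. By \eqref{mixed} and the pointwise bound
on $\sum B_{\bi,\bj}$, the other pairs contribute at most $C\theta^2\delta_\bn\Psi(\zeta)$ to
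\eqref{interp}.

Each $\bY^\zeta_\bi$ is a standard Gaussian vector. So \eqref{nelson} and \eqref{one} give, for
$\bi\ne\bj$,
\[
E_\zeta\,b_{\bk,\bi}b_{\bl,\bj}\le E_\zeta\big[\min(1,h_{\bk,\bi})\min(1,h_{\bl,\bj})\big]
\le C(|\bk||\bl|)^{-1/(1+r)}.
\]
There are at most $(2D)^d\min(|\bk|,|\bl|)\le(2D)^d(|\bk||\bl|)^{1/2}$ near pairs in
$R_\bk\times R_\bl$, and $|\bk|,|\bl|\ge N^\gamma$. Hence
\[
\sum_{\rm near}E_\zeta B_{\bi,\bj}\le CD^dN^{-\gamma\sigma}\le CN^{-\gamma\sigma/2}.
\]
Using $e^{\theta Z}\le e^{|\theta|}$ for the near pairs, we obtain
\begin{equation}\label{ode}
\Psi'(\zeta)\le C\theta^2\delta_\bn\Psi(\zeta)+C\theta^2e^{|\theta|}/\sqrt{\log N}.
\end{equation}

\emph{Step 3: the independent field.} Let $\Delta=\sqrt{\log N}$, and suppose that
$|\bl|\ge e^\Delta|\bk|$. Delete from $H^0_\bl$ the terms with $\bi\in R_\bk$. This makes
$f^0_\bl$ independent of $f^0_\bk$, and by \eqref{one} it changes $f^0_\bl$ by at most
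$C|\bk|/|\bl|$ in $L^1$. So $|\Cov(f^0_\bk,f^0_\bl)|\le Ce^{-\Delta}$. By Lemma 4.3(a), the
pairs with $|\log|\bk|-\log|\bl||<\Delta$ have total weight at most $d(2\Delta+1)/\log N$. Thus
$\Var Z^0\le C/\sqrt{\log N}$. As $EZ^0=0$ and $e^x\le1+x+x^2e^{|x|}$, we get
$\Psi(0)\le1+C\theta^2e^{|\theta|}/\sqrt{\log N}$. Gronwall's inequality applied to \eqref{ode}
completes the proof. \hfill$\square$

\head{Proof of Theorem 2.1.} Condition on $\eps$, as in Krajka (2011). Then (i) follows from
Lemma 4.1. The sufficiency of $\mathbf H$ follows from (i), Lemma 4.2 and bounded convergence.

Suppose that $\mathbf H$ fails. Then there is $c\in(0,C_0)$ with $\limsup_\bn\omega_\bn(m)>c$
for every $m$. Put $\eta=c/(4dC_0)$. For the integers $m\ge1/\eta$, choose successively
$\bn(m)$ such that
\[
n_s(m)\ge m,\qquad\omega_{\bn(m)}(m)>c,\qquad\eta\,n_s(m+1)\ge m\,n_s(m)\quad(1\le s\le d).
\]
The $m^d$ cells of $R_{\bn(m)}$ form \emph{stage} $m$. Call such a cell \emph{inner} if all its
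points satisfy $i_s>\eta n_s(m)$ for all $s$. The other cells cover at most a fraction
$d(\eta+1/m)\le2d\eta$ of $R_{\bn(m)}$. Since
$|\pi_{\bn,\bi}-\bar\pi_{\bn,K}|\le C_0/|\bn|$, the inner cells contribute at least $c/2$ to
$\omega_{\bn(m)}(m)$. Inner cells of later stages do not meet $R_{\bn(m)}$, so we may define
\[
b_\bi=\frac{|\bn(m)|}{2C_0}\big(\pi_{\bn(m),\bi}-\bar\pi_{\bn(m),K}\big)
\quad\text{for $\bi$ in an inner cell $K$ of stage $m$},
\]
and $b_\bi=0$ elsewhere. Then $|b_\bi|\le1/2$, and the $b_\bi$ sum to zero over each inner
cell. Let the $\eps_\bi$ be independent with $P(\eps_\bi=1)=1/2+b_\bi$.

Given a large $\bl$, let $m$ be the last stage with an inner cell meeting $R_\bl$. Then
$|\bl|\ge\eta^d|\bn(m)|$, and $m\to\infty$ as $\bl\to\infty$. The cells of stage $m$ that meet
both $R_\bl$ and its complement contain at most $2d|\bn(m)|/m$ points. All earlier stages
together contain at most $|\bn(m)|/(m-1)$ points. Hence $|\sum_{\bi\in R_\bl}b_\bi|\le C|\bl|/m$,
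and Chebyshev's inequality gives \eqref{dens} in probability with $\lambda=1/2$.

On the other hand, for $\bn=\bn(m)$, the Cauchy--Schwarz inequality gives
\[
\sum_{\bi\in R_\bn}\pi_{\bn,\bi}b_\bi
=\frac{|\bn|}{2C_0}\sum_{K\ \rm inner}\ \sum_{\bi\in K}(\pi_{\bn,\bi}-\bar\pi_{\bn,K})^2+O(1/m)
\ge\frac{c^2}{8C_0}+O(1/m).
\]
Also $\Var\mu_\bn(\eps)\le C_0^2/|\bn|$. By (i) and \eqref{mu}, which does not use
$\mathbf H$,
\[
\limsup_{m\to\infty}P(A_{\bn(m)}(\eps))\le e^{-(\kappa+\tau)/2-c^2/(8C_0)}.
\]
So \eqref{weak} fails. \hfill$\square$

\head{Proof of Theorem 2.2.} We sum variances along the grids, in the spirit of Davenport et
al.\ (1963). Fix a pattern $a$. Put $\xi_\bk=\I_{A_\bk(a)}-P(A_\bk(a))$ for $\bk\ge\bn_0$, and
$\xi_\bk=0$ otherwise. Let $|\bn|$ be large and $\Delta=\sqrt{\log|\bn|}$. If
$|\bl|\ge e^\Delta|\bk|$, then $l_s\ge e^{\Delta/d}k_s\ge e^{\Delta/d}$ for some $s$. Therefore
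\[
\frac{\#M_{\bk,\bl}}{|\bl|}\le\frac{k_s+m_s(l_s)}{l_s}
\le e^{-\Delta/d}+\frac C{(\log(\Delta/d))^{d+1}}\le\frac C{(\log\log|\bn|)^{d+1}} .
\]
Replacing $A_\bl(a)$ by $A_\bl(a,R_\bl\setminus M_{\bk,\bl})$ changes its indicator by at most
$C_0\#M_{\bk,\bl}/|\bl|$ in $L^1$. For such pairs we thus have
$|E\xi_\bk\xi_\bl|\le\alpha^*_\bl+C(\log\log|\bn|)^{-d-1}$. By Lemma 4.3(a), the pairs with
$|\log|\bk|-\log|\bl||<\Delta$ have total weight at most $C/\sqrt{\log|\bn|}$. Hence
\[
E\big[L_\bn(\xi_\bk)^2\big]\le\frac C{(\log\log|\bn|)^{d+1}}
+\frac2{W_\bn}\sum_{\bn_0\le\bl\le\bn}\frac{\alpha^*_\bl}{|\bl|}.
\]
By Lemma 4.3(c) and \eqref{series}, the right side is summable over each $\mathcal G_p$. So
$L_\bn(\xi_\bk)\to0$ a.s.\ along every grid. Lemmas 4.3(b) and 4.1 now give \eqref{as1} with
$a$ in place of $\eps$. This holds for every $a$, and $\eps$ is independent of $X$, so Fubini's
theorem proves (i).

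Part (ii) follows from (i) and Lemmas 4.2 and 4.3(b). For convergence in probability, apply
Lemma 4.3(b) to $E|e^{-\mu_\bk(\eps)}-e^{-\lambda\kappa-(1-\lambda)\tau}|$. \hfill$\square$

\head{Proof of Example 2.2.} Let $N_j=2^{2^j}$. Take independent variables $U_i$ and $B_j$,
with $U_i$ uniform on $(0,1)$ and $B_j$ Bernoulli with mean $\psi(N_{j+1})/2$. Monotonicity of
$\psi$ gives $\sum_jEB_j=\infty$. Put $X_i=U_i$ for $i\le2$, and $X_i=U_i(1-B_j)$ for
$N_{j-1}<i\le N_j$. Take $u_{n,i}=v_{n,i}=1-1/n$ and $m_1(t)=\sqrt t$. Then \eqref{bound} and
$\mathbf H$ hold.

Let $N_{j-1}<n\le N_j$ with $j\ge2$. Then $\sqrt n>N_{j-2}$. So $X_i=U_i$ for all
$\sqrt n<i\le n$ unless $B_{j-1}+B_j>0$, an event of probability at most $\psi(n)$. Replacing
$X_i$ by $U_i$ in the second event of each covariance makes the two events independent. This
shows that $\alpha_n^*\le\psi(n)$ and, with $m_{n,1}=1$, that $\alpha_n\le\psi(n)+n^{-1/2}$.
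Also $\tau=\kappa=1$, and joint exceedances have probability at most $n^{-2}$. Hence $\mathbf D$
and $\mathbf D'$ hold for nearly equal blocks whose number tends to infinity slowly enough.

By the Borel--Cantelli lemmas, almost surely $B_j=1$ infinitely often, and
$\max_{i\le N_{j-1}}U_i\le1-1/(j^2N_{j-1})$ for all large $j$. When both occur,
$\max_{i\le k}X_i\le1-1/k$ for all $k$ with $j^2N_{j-1}\le k\le N_j$. The logarithmic means
therefore have upper limit at least $1/2>e^{-1}$. \hfill$\square$

\head{Proof of Theorem 3.1.} As in the proof of Theorem 2.2, it suffices to prove \eqref{as1},
in the appropriate sense, for a fixed pattern $a$. We use the notation of Lemma 4.4. For
$\eta>0$ and $\theta\ge1$, that lemma and Markov's inequality give
\begin{equation}\label{tail}
P(|Z_\bn|>\eta)\le2e^{-\theta\eta+C\theta^2\delta_\bn}
\Big(1+\frac{C\theta^2e^\theta}{\sqrt{\log|\bn|}}\Big).
\end{equation}
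If $\rho(t)\log t\to0$, then $\delta_\bn\to0$. Letting $\bn\to\infty$ and then
$\theta\to\infty$ shows that $Z_\bn\to0$ in probability.

Under \eqref{triple}, take $\theta=2(d+1)\eta^{-1}\log\log\log|\bn|$. Then
$\theta\delta_\bn\to0$, and $e^\theta$ is a fixed power of $\log\log|\bn|$. So for large
$|\bn|$ the right side of \eqref{tail} is at most
$4e^{-\theta\eta/2}=4(\log\log|\bn|)^{-d-1}$. By Lemma 4.3(c), $Z_\bn\to0$ a.s.\ along every
grid.

By Lemma 4.3(a), $|L_\bn(f_\bk-Ef^0_\bk)-Z_\bn|\le d\gamma+d/\log|\bn|$. Since $\gamma$ is
arbitrary, Lemma 4.3(b) gives $L_\bn(f_\bk-Ef^0_\bk)\to0$ a.s.\ under \eqref{triple}. Under
Berman's condition the same convergence holds in probability. The rest of the proof applies to
both modes.

Put $\mu'_\bk=\sum_{\bi\in R_\bk}e^{-t_{\bk,\bi}}\le C_1$. Uniformly in $\bi\in R_\bk$,
\[
E(1-e^{-zh_{\bk,\bi}})
=e^{-t_{\bk,\bi}}\int_{-t_{\bk,\bi}}^\infty(1-e^{-ze^{\beta x}})e^{-x}dx
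=e^{-t_{\bk,\bi}}(c_{\beta,z}+o(1)),
\]
where $c_{\beta,z}=z^{1/\beta}\Gamma(1-1/\beta)$. Hence
$Ef^0_\bk=e^{-c_{\beta,z}\mu'_\bk}+o(1)$. Writing $H_{\bk,\beta}$ to show the dependence on
$\beta$, we have proved that
\begin{equation}\label{soft}
L_\bn\big(e^{-zH_{\bk,\beta}}-e^{-c_{\beta,z}\mu'_\bk}\big)\to0\qquad(\beta\ge2,\ z>0).
\end{equation}

It remains to remove the smoothing. Let
$A'_\bk=\bigcap_{\bi\in R_\bk}\{T_\bi\le t_{\bk,\bi}\}$. On $A'_\bk$ we have
$H_{\bk,\beta}\le H_{\bk,2}$, and off $A'_\bk$ we have $H_{\bk,\beta}\ge1$. Therefore
\[
e^{-zH_{\bk,\beta}}-e^{-z}\le\I_{A'_\bk}\le e^{-zH_{\bk,\beta}}+1-e^{-zH_{\bk,2}}.
\]
By \eqref{soft}, up to terms that tend to zero,
\[
-C_1|c_{\beta,z}-1|-e^{-z}\le L_\bn\big(\I_{A'_\bk}-e^{-\mu'_\bk}\big)
\le C_1|c_{\beta,z}-1|+C_1\sqrt{\pi z}.
\]
For fixed $z$ we have $c_{\beta,z}\to1$ as $\beta\to\infty$. Along sequences, let
$\beta\to\infty$, and then let $z\to\infty$ on the left and $z\to0$ on the right. This gives
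$L_\bn(\I_{A'_\bk}-e^{-\mu'_\bk})\to0$.

Finally, $|\mu'_\bk-\mu_\bk(a)|\le1/|\bk|$, and
$P(A'_\bk\triangle A_\bk(a))\le P(\max_{\bi\in R_\bk}T_\bi>2\log|\bk|)\le1/|\bk|$. As
$\sum_\bk|\bk|^{-2}<\infty$, the sum $\sum_\bk\I_{A'_\bk\triangle A_\bk(a)}/|\bk|$ is a.s.\
finite. This proves \eqref{as1} for the pattern $a$. \hfill$\square$

\head{Proof of Theorem 3.2.} Conditions \eqref{bound}, \eqref{sums} and $\mathbf H$ hold, so
sufficiency follows from Theorem 3.1. Suppose that \eqref{triple} fails. By Fubini's theorem we
may fix a pattern $a$ with limiting proportion $\lambda$. Put
$\mu=\lambda\kappa+(1-\lambda)\tau>0$ and $w_{\bk,\bi}=w_{\bk,\bi}(a)$. Long-range correlations
act on the maximum as a common random shift, as in Mittal and Ylvisaker (1975). We show that
this shift is too large infinitely often.

\emph{Step 1: independent scales.} Let $x_j=2^{8^j}$ for $j\ge j_0$, with $j_0$ large. Put
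$\delta_j=\rho(x_j)\log x_j$ and $\sigma_j^2=\nu((x_j,x_{j+1}])$. From \eqref{polya},
$\rho(t)\le\nu((t,\infty))\le2\rho(t/2)$ for even $t$. Monotonicity of $\rho(t)\log t$ gives
$\rho(x_{j+1}/2)\le\rho(x_j)/7$. Consequently
\begin{equation}\label{sig}
\sigma_j^2\log x_j\ge\delta_j/2\qquad\text{and}\qquad\sigma_j^2\log x_j\to0 .
\end{equation}
For large $J$ and $t<x_{J+1}$ we have $\log\log\log t\le2\log J$. Since \eqref{triple} fails
and $\rho(t)\log t$ is nonincreasing, there is $c_0>0$ such that, for infinitely many $J$,
\begin{equation}\label{low}
\delta_j\ge c_0/\log J\qquad(j_0\le j\le J).
\end{equation}

The assertion depends only on the law of $Y$. We may therefore realize $Y$ as a sum of
independent centered stationary Gaussian fields: for each $j\ge j_0$ a field $Y^{(j)}$, whose
covariance is the integral in \eqref{polya} over $(x_j,x_{j+1}]$, and one field for
$[1,x_{j_0}]$. Put $V^{(j)}=Y-Y^{(j)}$.

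\emph{Step 2: large shifts.} Let $Q_j$ and $Q'_j$ be the cubes $R_\bn$ with sides $x_j^{1/2}$
and $x_j^{1/4}$, and let $\mathbf 1=(1,\dots,1)$. Put $c=\sqrt{c_0/50}$ and
$y_j=c/\sqrt{\log x_j}$. For $\bi\in Q_j$, \eqref{polya} gives
$\Var(Y^{(j)}_\bi-Y^{(j)}_{\mathbf 1})\le2d\,x_j^{-1/2}$. Hence the numbers
\[
e_j=P\Big(\max_{\bi\in Q_j}|Y^{(j)}_\bi-Y^{(j)}_{\mathbf 1}|>y_j\Big)
\le2x_j^{d/2}\exp\big(-y_j^2x_j^{1/2}/(4d)\big)
\]
are summable. The events $E_j=\{\min_{\bi\in Q_j}Y^{(j)}_\bi\ge4y_j\}$ are independent. For
large $J$ satisfying \eqref{low} and $j_0\le j\le J$, \eqref{sig} gives
\[
P(E_j)+e_j\ge\bar\Phi(5y_j/\sigma_j)\ge\bar\Phi(\sqrt{\log J})\ge J^{-2/3}.
\]
Thus $\sum_jP(E_j)=\infty$. On the other hand $\sigma_j/y_j\to0$ by \eqref{sig}, so
\begin{equation}\label{small}
P\Big(\max_{\bi\in Q_j}|Y^{(j)}_\bi|\le2y_j\Big)\to1 .
\end{equation}

\emph{Step 3: the effect of a shift.} Let $\bar L_j$ denote the average over
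$\bk\in Q_j\setminus Q'_j$ with weights proportional to $1/|\bk|$. The ratio of the total
weights of $Q'_j$ and $Q_j$ tends to $2^{-d}$. So if $L_\bn(\xi_\bk)$ converges, at a sample
point or in probability, then $\bar L_j(\xi_\bk)$ converges to the same limit in the same
sense.

For $|\bk|\ge2$, lower both levels by $c/\sqrt{\log|\bk|}$. Since
$u_\bk\sim v_\bk\sim\sqrt{2\log|\bk|}$, this multiplies $\tau$ and $\kappa$ by $e^{\sqrt2c}$
and preserves \eqref{bound} with another constant. With $\mu'=\mu e^{\sqrt2c}>\mu$, the second
part of Theorem 3.1 gives
\begin{equation}\label{shift}
\bar L_j\big(\I\{Y_\bi\le w_{\bk,\bi}-c/\sqrt{\log|\bk|}\text{ for all }\bi\in R_\bk\}\big)
\to e^{-\mu'}\quad\text{in probability}.
\end{equation}
Choose $\ell\in(e^{-\mu'},e^{-\mu})$ and define
\[
G_j=\Big\{\bar L_j\big(\I\{V^{(j)}_\bi\le w_{\bk,\bi}-4y_j\text{ for all }\bi\in R_\bk\}\big)
\le\ell\Big\}.
\]
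For $\bk\in Q_j\setminus Q_j'$ we have $c/\sqrt{\log|\bk|}\le2y_j$. So on the event in
\eqref{small}, each indicator in $G_j$ is at most the corresponding indicator in
\eqref{shift}. Hence $P(G_j)\to1$. Moreover, $G_j$ is independent of $E_j$, and on
$E_j\cap G_j$ we have $\bar L_j(\I_{A_\bk(a)})\le\ell$.

Given $M>0$ and $j_1$, choose $j_2$ with $M\le\sum_{j=j_1}^{j_2}P(E_j)\le M+1$. Then
\[
P\Big(\bigcup_{j\ge j_1}(E_j\cap G_j)\Big)
\ge P\Big(\bigcup_{j=j_1}^{j_2}E_j\Big)-\sum_{j=j_1}^{j_2}P(E_j)P(G_j^c)
\ge1-e^{-M}-(M+1)\sup_{j\ge j_1}P(G_j^c).
\]
Let $j_1\to\infty$ and then $M\to\infty$. We find that $E_j\cap G_j$ occurs infinitely often
almost surely. Thus $\liminf_j\bar L_j(\I_{A_\bk(a)})\le\ell<e^{-\mu}$ a.s., and
$L_\bn(\I_{A_\bk(a)})\to e^{-\mu}$ has probability zero. \hfill$\square$

\head{Proof of Corollary 3.1.} For a stationary sequence, $r_n\to0$ implies
$\sup_{n\ge1}|r_n|<1$. So $\rho(t)=\sup_{n\ge t}|r_n|$ satisfies \eqref{env} and
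\eqref{triple}. Apply Theorem 3.1 with $d=q=1$, $v=u$ and $\eps\equiv1$. Necessity follows from
Theorem 3.2, since convex correlations tending to zero have the form \eqref{polya}.
\hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences.
\emph{Ann. Math. Statist.} 35, 502--516.

Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

Chen, S., Lin, Z. (2006). Almost sure max-limits for nonstationary Gaussian sequence.
\emph{Statist. Probab. Lett.} 76, 1175--1184.

Cheng, S., Peng, L., Qi, Y. (1998). Almost sure convergence in extreme value theory.
\emph{Math. Nachr.} 190, 43--50.

Cs\'aki, E., Gonchigdanzan, K. (2002). Almost sure limit theorems for the maximum of stationary
Gaussian sequences. \emph{Statist. Probab. Lett.} 58, 195--203.

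Davenport, H., Erd\H os, P., LeVeque, W.J. (1963). On Weyl's criterion for uniform
distribution. \emph{Michigan Math. J.} 10, 311--314.

Fahrner, I., Stadtm\"uller, U. (1998). On almost sure max-limit theorems.
\emph{Statist. Probab. Lett.} 37, 229--236.

Fang, Y., Tan, Z., Yang, Y. (2023). On the extreme order statistics for stationary Gaussian
sequences subject to random missing observations. arXiv:2306.13861.

Hashorva, E., Peng, Z., Weng, Z. (2013). On Piterbarg theorem for maxima of stationary Gaussian
sequences. \emph{Lith. Math. J.} 53, 280--292.

Krajka, T. (2011). The asymptotic behaviour of maxima of complete and incomplete samples from
stationary sequences. \emph{Stochastic Process. Appl.} 121, 1705--1719.

Leadbetter, M.R., Lindgren, G., Rootz\'en, H. (1983). \emph{Extremes and Related Properties of
Random Sequences and Processes}. Springer, New York.

Mittal, Y., Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian
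processes. \emph{Stochastic Process. Appl.} 3, 1--18.

Mladenovi\'c, P., Piterbarg, V. (2006). On asymptotic distribution of maxima of complete and
incomplete samples from stationary sequences. \emph{Stochastic Process. Appl.} 116, 1977--1991.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

Panga, Z., Pereira, L. (2018). On the maxima and minima of complete and incomplete samples from
nonstationary random fields. \emph{Statist. Probab. Lett.} 137, 124--134.

Pereira, L., Tan, Z. (2017). Almost sure convergence for the maximum of nonstationary random
fields. \emph{J. Theoret. Probab.} 30, 996--1013; arXiv:1504.06735.

Piterbarg, V.I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and
Fields}. Amer. Math. Soc., Providence.

Tan, Z., Wang, Y. (2014). Almost sure asymptotics for extremes of non-stationary Gaussian
random fields. \emph{Chin. Ann. Math. Ser. B} 35, 125--138.

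Tanguy, K. (2015). Some superconcentration inequalities for extrema of stationary Gaussian
processes. arXiv:1503.06563.

Tong, B., Peng, Z. (2011). On almost sure max-limit theorems of complete and incomplete samples
from stationary sequences. \emph{Acta Math. Sin. (Engl. Ser.)} 27, 1323--1332.

Zheng, S., Tan, Z. (2023). On the maxima of nonstationary random fields subject to missing
observations. arXiv:2306.13857.
\par}
\end{document}
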